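# Entanglement-assisted measurement tomography with optimal dependence on detector noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case bounds for quantum measurement tomography do not distinguish a good detector from a bad one. We study how the cost of learning an $L$-outcome measurement in dimension $d$ depends on its noise level $\eta$, the operational distance to the nearest projective measurement. That projective measurement is unknown, and the noise is otherwise arbitrary. We allow ideal reference systems and probes entangled across uses. For a small constant $c$ and every $\epsilon\le c\eta$, we prove that $\Theta(\eta d^2L/\epsilon^2)$ uses are necessary and sufficient to reach diamond distance $\epsilon$. In operational distance the cost is $\Theta(\eta d(d+L)/\epsilon^2)$ for $\epsilon\le c\eta/\sqrt{\min(d,L)}$. The protocol does not need to know $\eta$, and the lower bounds cover all adaptive, coherent strategies. For $\eta$ and $\epsilon$ below a constant, finding the coherent misalignment alone costs $\Theta(d^2/\epsilon+\eta d^2/\epsilon^2)$, for every $L$. Consequently, a basis measurement with weak classical errors can be learned below its noise level at the same cost, up to a constant factor, whether or not the basis is known.

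## 1 Introduction

The readout of a quantum processor is designed to be a projective measurement, and it misses this goal by a small amount $\eta$. Readout error mitigation [2] needs a description of the deviation. The description is useful only if its own error $\epsilon$ is smaller than $\eta$. The relevant tomography problem is therefore to learn a *good* detector to a precision *below its noise level*.

Zambrano, Ramos-Calderer and Kueng [1] showed that projected least squares learns any $L$-outcome positive operator-valued measure (POVM) on $\mathbb C^d$ to operational distance $\epsilon$ from $\mathcal O((d^3+d^2L)/\epsilon^2)$ uses. They also gave a matching lower bound for non-adaptive, single-copy probes. Entangled references, proposed for detector calibration in [3], improve the dependence on $d$. The channel tomography theorem of Mele and Bittel [4] (see also [5]) gives $\mathcal O(d^2L^2/\epsilon^2)$ uses in diamond distance, and hence $\mathcal O(d^2/\epsilon^2)$ for two outcomes. None of these bounds improves with the quality of the detector. Resolving a fixed fraction of the noise costs $1/\eta^2$ in each of them.

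Faster rates are known in ideal settings. Unitaries can be learned from $\Theta(d^2/\epsilon)$ uses [6], even in parallel [7], and storage and retrieval of von Neumann measurements shows a similar quadratic gain [8]. For channels classified by Kraus rank, however, this gain in diamond distance disappears as soon as the dilation ceases to be unitary [5, 9]. Das et al. [10] observed quadratic growth of the Fisher information for detectors, and left open how to preserve it under noise. A noise-induced crossover for qubit detectors is the subject of [11].

Our main contribution is to show that, below the noise level, the cost of measurement tomography is proportional to the noise. Assuming ideal control of probes and references, one protocol learns every POVM to diamond distance

$$
\mathcal O\left(\sqrt{\frac{\eta\, d^2L}{N}}+\frac{d^2L}{N}\right)
$$

from $N$ uses, without knowing $\eta$ or the underlying projective measurement. For $\epsilon\le c\eta$ this gives $N=\mathcal O(\eta d^2L/\epsilon^2)$, and we prove that no strategy does better. In operational distance we obtain $\Theta(\eta d(d+L)/\epsilon^2)$ for $\epsilon\le c\eta/\sqrt{\min(d,L)}$. Resolving a fixed fraction of the noise thus costs $1/\eta$. For two outcomes, we show that independent probes need $\Omega(d^2/\epsilon^2)$ uses with references and $\Omega(d^3/\epsilon^2)$ without, however small $\eta$ is.

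The proof splits a POVM exactly into a stochastic part and a coherent part. The stochastic part consists of rare events, so its estimator has small variance. For it we use random purification [12, 13], as [4] does for channels. The difficulty is the coherent part. It has up to order $d^2$ parameters, which must be estimated beyond the shot-noise limit, in spectral norm, under unknown noise, from a device whose output is classical.

Our main tool is a matrix-valued pointer coupled weakly to all probes. An outcome-dependent correction makes the coherent part accumulate as momentum of the pointer. This combines ideas from quantum gradient estimation [14], its use in tomography [15], and error-corrected metrology [16, 17]. A related split of the estimation error appears in [9] for an average-case channel distance.

Finally, for small $\eta$ and $\epsilon$ we determine the cost of learning the coherent part alone, and apply the result to the classical noise model used for mitigation in [1, 2].

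## 2 Preliminaries

Throughout, $d,L\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the spectral, trace and Frobenius norms, and $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$.

A POVM is a tuple $E=(E_j)_{j=1}^L$ of positive semidefinite matrices that sum to $I$. It is a *PVM* if all its elements are projectors, possibly zero. One use of the detector consumes a probe and returns only the label $j$. All other operations are ideal.

We represent a pure state of probe and reference by a matrix $R$ with $\|R\|_F=1$, whose rows index the probe. Operators on the reference are written transposed. Outcome $j$ then leaves the reference in the unnormalized state $R^\dagger E_jR$, and an isometry on the reference acts as $R\mapsto RU$ with $UU^\dagger=I$. A *Choi sample* is one use with $R=I/\sqrt d$. It yields a label $j$ and the unnormalized state $E_j/d$.

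For a tuple $\Delta$ and signs $a\in\{\pm1\}^L$, let $\Delta(a)=\sum_ja_j\Delta_j$, and set

$$
\|\Delta\|_{\rm op}=\max_a\|\Delta(a)\|,\qquad \|\Delta\|_\diamond=\max_{\|R\|_F=1}\sum_j\|R^\dagger\Delta_jR\|_1 .
$$

For Hermitian tuples, $\|\Delta\|_{\rm op}\le\|\Delta\|_\diamond$.

**Definition 1** (Distances and noise level). The operational and diamond distances are $d_\bullet(E,F)=\frac12\|E-F\|_\bullet$ for $\bullet\in\{{\rm op},\diamond\}$. The noise level of $E$ is

$$
\eta(E)=\min_{P\text{ a PVM}}d_{\rm op}(E,P).
$$

The Cauchy–Schwarz inequality and averaging over uniform signs give, respectively,

$$
\|(A_j^\dagger B_j)_j\|_\diamond\le\Big\|\sum_jA_j^\dagger A_j\Big\|^{1/2}\Big\|\sum_jB_j^\dagger B_j\Big\|^{1/2},\tag{1}
$$

$$
\Big\|\sum_j\Delta_j\Delta_j'\Big\|=\|\mathbb E_a\,\Delta(a)\Delta'(a)\|\le\|\Delta\|_{\rm op}\|\Delta'\|_{\rm op}.\tag{2}
$$

For a PVM $\Pi$, Eq. (1) implies $\|(Y\Pi_jY')_j\|_\diamond\le\|Y\|\|Y'\|$. For Hermitian $G$, the rotated PVM $\Pi^G=(e^{-iG}\Pi_je^{iG})_j$ therefore satisfies

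$$
\|\Pi^G-\Pi^{G'}\|_\diamond\le2\|G-G'\|,\qquad\|\Pi^G-\Pi-i[\Pi,G]\|_\diamond\le2\|G\|^2 .\tag{3}
$$

By *the net* we mean a set of at most $9^{2m}$ unit vectors $u\in\mathbb C^m$ such that $\|Y\|\le2\max_u|u^\dagger Yu|$ for all Hermitian $Y$ [18]. We also use the following result.

**Lemma 1** (Random purification [12], [13, Theorem 1.1]). *For all $k$ and $m$ there is a channel that, for every state $\rho$ on $\mathbb C^m$, maps $\rho^{\otimes k}$ to $\mathbb E_v|v\rangle\langle v|^{\otimes k}$, where $v\in\mathbb C^m\otimes\mathbb C^m$ is a uniformly random purification of $\rho$.*

## 3 Noise-adaptive quantum measurement tomography

### 3.1 Coherent and stochastic errors

Fix a PVM $\Pi$, which we call the *frame*, and write $\Pi_j^\perp=I-\Pi_j$. The coherent and stochastic parts of $E$ in this frame are

$$
H=\frac1{2i}\sum_j[\Pi_j,E_j],\qquad S_j=\Pi_j^\perp E_j\Pi_j^\perp,\qquad\bar S=\sum_jS_j .
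$$

Note that $\Pi_jH\Pi_j=0$ for all $j$.

**Lemma 2.** *For every POVM $E$ and all PVMs $\Pi$ and $P$,*

$$
E_j=\Pi_j+i[\Pi_j,H]+S_j-\tfrac12\{\Pi_j,\bar S\},\tag{4}
$$

$$
\|\bar S\|\le8\,d_{\rm op}(E,P)+2\|\Pi-P\|_{\rm op}^2 .\tag{5}
$$

*Proof.* Let $B=\sum_j\Pi_jE_j\Pi_j^\perp$, so that $B-B^\dagger=2iH$ and

$$
E_j=\Pi_jE_j\Pi_j+\Pi_jB+B^\dagger\Pi_j+S_j .
$$

Summing over $j$ gives $B=iH+\frac12\big(I-\bar S-\sum_k\Pi_kE_k\Pi_k\big)$. Substituting this back gives Eq. (4).

For Eq. (5), consider the isometry $V=\sum_j|j\rangle\otimes\sqrt{E_j}$ and the projectors $Q_j=|j\rangle\langle j|\otimes I$. The map

$$
\mathcal D(Y)=\sum_jQ_jY\Pi_j=\mathbb E_a\,Q(a)Y\Pi(a)
$$

is an orthogonal projection, and a contraction in spectral and trace norm. Put $V_0=\mathcal D(V)$ and $V_1=V-V_0$. Then

$$
Q_jV_0=Q_jV\Pi_j,\quad Q_jV_1=Q_jV\Pi_j^\perp,\quad V_0^\dagger V_1=B,\quad V_1^\dagger V_1=\bar S.\tag{6}
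$$

The averaging formula gives $\|V_1\|\le\max_a\|Q(a)V-V\Pi(a)\|$. For $Y=Q(a)V-VP(a)$ we have $Y^\dagger Y=\{P(a)-E(a),P(a)\}$, whose norm is at most $4d_{\rm op}(E,P)$. Thus $\|V_1\|\le2\sqrt{d_{\rm op}(E,P)}+\|\Pi-P\|_{\rm op}$. Squaring proves Eq. (5). ∎

### 3.2 Protocol

Since Eq. (4) is exact, a rough frame introduces no bias. Each data-collecting step below takes $\mathcal O(n)$ fresh uses, where $n=\lfloor cN\rfloor$.

1. *Frame.* From Choi samples, find a PVM $\Pi$ near $E$.
2. *Stochastic part.* For each Choi sample with label $j$, measure $\{\Pi_j,\Pi_j^\perp\}$ on the reference and keep the sample if the second outcome occurs. The kept states are $S_j/d$. From them, compute estimates $\hat S_j$ and an upper bound $\kappa$ on $\|\bar S\|$.
3. *Coherent part.* Estimate $H$ with the pointer of Section 3.4, whose width is set by $\kappa$.
4. *Projection onto a POVM.* Insert $\hat H$, $\hat S_j$ and $\sum_j\hat S_j$ into Eq. (4) to obtain $\hat E$. As in [1], output a POVM $E^*$ closest to $\hat E$ in the norm of interest.

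The error bounds involve the quantities

$$
\alpha_\diamond=\beta_\diamond=d^2L,\qquad\alpha_{\rm op}=d(d+L),\qquad\beta_{\rm op}=d(d+L)\sqrt{\min(d,L)} .
$$

The first three steps rest on the following lemmas.

**Lemma 3** (Labelled states). *Let $\tau_1,\dots,\tau_L\ge0$ be $m\times m$ matrices with $m\le2d$, $\sum_j\operatorname{tr}\tau_j\le1$ and $\sum_j\tau_j\le(\kappa/d)I$. A sample consists of a label $j$ with unnormalized state $\tau_j$, or is blank with the remaining probability. A measurement on $n$ samples, independent of $\kappa$, gives Hermitian estimates $\hat\tau_j$ with the following properties.*

*(a) For each fixed $j$ and $t\ge d$, with probability at least $1-e^{-t}$,*
$$d\|\hat\tau_j-\tau_j\|\le C\big(\sqrt{\kappa dt/n}+dt/n\big).$$

*(b) For $\bullet\in\{{\rm op},\diamond\}$, with probability at least $0.99$,*
$$d\|\hat\tau-\tau\|_\bullet\le C\big(\sqrt{\kappa\alpha_\bullet/n}+\beta_\bullet/n\big).$$

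**Lemma 4** (Frame). *There is a constant $\eta_0\in(0,1/100]$ such that the following hold.*

*(a) Let $A_j$ be known $d\times d$ contractions with mutually orthogonal ranges, and let $d\le t\le n/d$. From $n$ Choi samples one can estimate $\sum_jA_jE_j$ to spectral error $C\sqrt{dt/n}$, with probability at least $1-e^{-t}$.*

*(b) For $n\ge Cd^2$, a procedure with $\mathcal O(n)$ Choi samples always outputs a PVM $\Pi$. If $d_{\rm op}(E,P)\le\eta\le\eta_0$ for a PVM $P$, then $\|\Pi-P\|_{\rm op}\le C(\eta+d/\sqrt n)$ with probability at least $0.99$. The procedure does not depend on $\eta$.*

**Lemma 5** (Pointer). *Given a frame $\Pi$ and a positive number $\kappa\ge\|\bar S\|$, $n$ parallel uses give a Hermitian $\hat H$ such that, with probability at least $0.99$,*

$$
\|\hat H-H\|\le C\big(d\sqrt{\kappa/n}+d^2/n\big).
$$

*The input state depends only on $d$, $n$ and $\kappa$.*

Lemmas 3 and 4 are proved in Appendices A and B, and Lemma 5 in Section 3.4.

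### 3.3 Error analysis for the full POVM

**Theorem 6.** *Let $\bullet\in\{{\rm op},\diamond\}$. The protocol makes at most $N$ uses, in two parallel rounds. For every $L$-outcome POVM $E$ on $\mathbb C^d$, with probability at least $0.9$,*

$$
d_\bullet(E,E^*)\le C\left(\sqrt{\frac{\eta(E)\,\alpha_\bullet}{N}}+\frac{\beta_\bullet}{N}\right).
$$

*If a bound $\eta\ge\eta(E)$ is known, one round suffices, with $\eta$ in place of $\eta(E)$.*

Thus $\mathcal O(\eta d^2L/\epsilon^2)$ uses suffice in diamond distance when $\epsilon\le\eta$. In operational distance, $\mathcal O(\eta d(d+L)/\epsilon^2)$ uses suffice when $\epsilon\le\eta/\sqrt{\min(d,L)}$.

*Proof.* We may assume $n\ge Cd^2$, since otherwise the bound is trivial. Write $\eta=\eta(E)$. If $\eta\le\eta_0$, Lemma 4(b) and Eq. (5) give

$$
\|\bar S\|\le C(\eta+d^2/n).\tag{7}
$$

If $\eta>\eta_0$, this holds in every frame, because Eq. (5) bounds $\|\bar S\|$ by a constant.

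Discard the labels in one batch from step 2, and apply Lemma 3(a) to $\bar S/d$ with $t=10d$. By the arithmetic–geometric mean inequality, this gives a number $k\ge0$ with

$$
\big|k-\|\bar S\|\big|\le\tfrac12\|\bar S\|+C_1d^2/n
$$

for an absolute constant $C_1$. Then $\kappa=2k+2C_1d^2/n$ satisfies $\|\bar S\|\le\kappa\le C(\eta+d^2/n)$.

Apply Lemma 3(b) to a second batch with $\tau_j=S_j/d$, and apply Lemma 5. By Eqs. (1) and (4),

$$
\|\hat E-E\|_\bullet\le2\|\hat H-H\|+2\|\hat S-S\|_\bullet\le C\big(\sqrt{\kappa\alpha_\bullet/n}+\beta_\bullet/n\big).\tag{8}
$$

The projection at most doubles this error. The claim follows from $d^2\le\alpha_\bullet\le\beta_\bullet$ and a union bound.

All Choi samples have the same input state, and the pointer input depends on the data only through $\kappa$. Two rounds therefore suffice. If $\eta$ is known, take $\kappa$ from Eq. (7). ∎

Equation (8) is also an error bar that can be computed from the data and needs no promise on $E$.

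### 3.4 Error analysis for the pointer

We now prove Lemma 5. Set

$$
s=c\min\{1,d/\sqrt{n\kappa}\},\qquad\sigma=s/\sqrt d,\qquad r=20s,
$$

where $c\le1/120$ is fixed below.

**Preparation.** The pointer is a particle in the real Euclidean space of traceless Hermitian matrices $X$. In orthonormal coordinates, its wavefunction $\psi(X)$ is a product of Gaussians $\psi_\sigma(x)=(2\pi\sigma^2)^{-1/4}e^{-x^2/4\sigma^2}$. Write

$$
W=(I+X)^{1/2},\qquad D=I+\sum_j\Pi_jX\Pi_j .
$$

Controlled on $X$, prepare each of $n$ probe–reference pairs in the state $W/\sqrt d$, and send the probes to the detector. When $\|X\|>1/2$, all controlled operations act as they do for $X=0$.

**Correction.** The matrix $A_j=W\Pi_jD^{-1/2}$ satisfies $A_j^\dagger A_j=\Pi_j$. Hence the $d\times2d$ block matrix

$$
U_j=\big(\,I-A_jA_j^\dagger\ \big|\ A_j\,\big)
$$

satisfies $U_jU_j^\dagger=I$. Whenever a probe gives outcome $j$, apply $U_j$ to its reference, controlled on $X$. For $E=\Pi$, the corrected state depends only on the diagonal blocks of $X$, so the other coordinates of the pointer remain coherent.

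**Readout.** Measure the momentum $M$ of the pointer, a traceless Hermitian matrix, and output

$$
\hat H=\frac dn\Big(M-\sum_j\Pi_jM\Pi_j\Big).
$$

*Step 1: the corrected state.* Dilate each use by $V$. The corrections commute with the measurement of the labels, so the pointer statistics are those of the pure state with wavefunction $\psi(X)\,(K(X)/\sqrt d)^{\otimes n}$. Here $K(X)=\sum_jQ_jVWU_j$ and $\|K(X)\|_F^2=d$.

For $\|X\|\le1/2$, the identity $(I+X)\Pi_j=\Pi_jD+\Pi_j^\perp X\Pi_j$ and Eq. (6) give

$$
K(X)=\big(\,0\ \big|\ V_0D^{1/2}\big)+F(X),
$$

$$
F(X)=\Big(\big(V_1-\mathcal D(V_1X)D^{-1}\big)W\ \Big|\ \mathcal D(V_1X)D^{-1/2}\Big).
$$

The power series of $W$, $D^{-1}$ and $D^{\pm1/2}$ extend these expressions holomorphically to complex matrices with $\|X\|<1$.

*Step 2: imaginary displacements.* Fix a unit vector $u$, and let $Z=uu^\dagger-\sum_j\Pi_juu^\dagger\Pi_j$. Then $\|Z\|_1\le2$ and $\zeta:=\|Z\|_F\le1$. We claim that for traceless Hermitian $X$ with $\|X\|\le2r$, and real $y$ with $|y|\le s$,

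$$
\|K(X+iyZ)\|_F^2\le d-2y\operatorname{tr}(HZ)+C\kappa s^2 .\tag{9}
$$

The displacement leaves $D$ unchanged. Since $\mathcal D$ is an orthogonal projection that fixes $V_0$,

$$
\|K(X+iyZ)\|_F^2=\|V_0D^{1/2}\|_F^2+2\operatorname{Re}\operatorname{tr}\big(B(X+iyZ)\big)+\|F(X+iyZ)\|_F^2 .
$$

The middle term differs from its value at $y=0$ by exactly $-2y\operatorname{tr}(HZ)$. It remains to control the last term.

The degree-$k$ part of $F$ is a sum of at most $k+2$ terms, with coefficients of modulus at most one. Each term is built from one factor $V_1$ and $k$ factors $X$, using products, $\mathcal D$ and the pinching $X\mapsto\sum_j\Pi_jX\Pi_j$. Both maps contract the spectral and trace norms, and $\|V_1\|\le\sqrt\kappa$. Such a term therefore has spectral norm at most $\sqrt\kappa\|X\|^k$. Its derivative along $Z$ has trace norm at most $2k\sqrt\kappa\|X\|^{k-1}$. Summing the series, for complex $X'$ with $\|X'\|\le1/2$ we get

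$$
\|F(X')\|+\|\partial_ZF(X')\|_1\le C\sqrt\kappa,
$$

$$
\|F(X')-F(0)\|+\|\partial_ZF(X')-\partial_ZF(0)\|_1\le C\sqrt\kappa\,\|X'\| .
$$

At the origin, $\mathcal D(V_1)=0$ gives

$$
\langle F(0),\partial_ZF(0)\rangle=\big\langle V_1,\tfrac12V_1Z-\mathcal D(V_1Z)\big\rangle=\tfrac12\operatorname{tr}(\bar SZ),
$$

which is real. At $X'=X+iyZ$, whose norm is at most $41s$, Hölder's inequality then yields

$$
\Big|\frac{\partial}{\partial y}\|F(X')\|_F^2\Big|=2\big|\operatorname{Im}\langle F(X'),\partial_ZF(X')\rangle\big|\le C\kappa s .
$$

Integrating in $y$ proves Eq. (9). Its constant does not depend on $c$. We now choose $c$ so small that $Cn\kappa s^2/d\le d$.

*Step 3: momentum tails.* We have $u^\dagger(\hat H-H)u=\frac dn\operatorname{tr}(MZ)-\operatorname{tr}(HZ)$, so we may assume $\zeta>0$. Write $X=X_\perp+xZ/\zeta$ with $X_\perp$ orthogonal to $Z$. Put $p_0=n\operatorname{tr}(HZ)/(d\zeta)$ and

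$$
g(x)=e^{-ip_0x}\,\psi_\sigma(x)\,\big(K(X_\perp+xZ/\zeta)/\sqrt d\big)^{\otimes n}.
$$

Let $\hat g(p)=(2\pi)^{-1/2}\int e^{-ipx}g(x)\,dx$, and let $|\cdot|$ denote the Hilbert space norm. By Plancherel's theorem in the remaining coordinates, the density of $p=\operatorname{tr}(MZ)/\zeta-p_0$ is the average of $|\hat g(p)|^2$ over the Gaussian matrix $X_\perp$.

For each unit vector $w$, the Gaussian variable $w^\dagger X_\perp w$ has variance at most $\sigma^2$. The net gives $\Pr(\|X_\perp\|>r)\le2\cdot9^{2d}e^{-50d}$.

Fix $X_\perp$ with $\|X_\perp\|\le r$, and let $\lambda=\zeta s$. Then $g$ is holomorphic near the rectangle $|\operatorname{Re}z|\le r$, $|\operatorname{Im}z|\le\lambda$. The factor $e^{-ip_0z}$ cancels the linear term of Eq. (9), and $\lambda^2/\sigma^2\le d$. On the rectangle we therefore have

$$
|g(z)|\le e^{d}\,\psi_\sigma(\operatorname{Re}z).
$$

For $p\ge p_1:=10d/\lambda$, move the part $[-r,r]$ of the Fourier integral to $\operatorname{Im}z=-\lambda$. This splits $\hat g$ into three pieces, which we bound in $L^2[p_1,\infty)$.

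- The integral over $|x|>r$ contributes at most $\sqrt2\,e^{-100d}$, by Plancherel's theorem.
- The shifted segment contributes at most $e^{-\lambda p_1}e^d=e^{-9d}$, again by Plancherel's theorem.
- The two vertical sides together have norm at most $e^d\psi_\sigma(r)/p$ at each $p$. They contribute at most $e^d\psi_\sigma(r)/\sqrt{p_1}\le e^{-99d}$.

Shifting upward treats $p\le-p_1$ in the same way. Altogether, $\Pr(|p|\ge p_1)\le9e^{-18d}$.

Outside this event, $|u^\dagger(\hat H-H)u|\le10d^2/(ns)$. A union bound over the net gives $\|\hat H-H\|\le20d^2/(ns)$ with probability at least $0.99$. Substituting $s$ proves Lemma 5. ∎

### 3.5 Error analysis for the coherent part

Coherent errors can be removed by a unitary placed before the detector, so it is useful to learn them separately.

**Definition 2** (Alignment). A PVM $P$ is *aligned* with $E$ if $\sum_j[P_j,E_j]=0$.

Equivalently, the assignment fidelity $\frac1d\sum_j\operatorname{tr}(P_jE_j)$ is stationary under rotations of $P$. The next lemma, proved in Appendix C, shows that every sufficiently good detector has exactly one such PVM nearby.

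**Lemma 7.** *(a) Let $P$ be aligned with $E$, with $d_{\rm op}(E,P)\le\eta$. For every frame $\Pi$ with $\delta=\|\Pi-P\|_{\rm op}$, and every Hermitian $G$,*

$$
\|\Pi^G-P\|_\diamond\le2\|G-H\|+4\eta\delta+6\delta^2 .
$$

*(b) If $\eta(E)\le1/80$, an aligned PVM lies within operational distance $5\eta(E)$ of $E$. At most one lies within distance $1/30$.*

**Theorem 8.** *There is a constant $\eta_1>0$ with the following property. Suppose an unknown PVM $P$ is aligned with $E$, and $d_{\rm op}(E,P)\le\eta$ for a known $\eta\le\eta_1$. For every $L$ and $0<\epsilon\le1$,*

$$
N=\mathcal O\left(\frac{d^2}{\epsilon}+\frac{\eta d^2}{\epsilon^2}\right)
$$

*parallel uses give a PVM $P^*$ with $d_\diamond(P,P^*)\le\epsilon$, with probability at least $0.9$.*

This also covers precisions well above the noise level. Lemma 2 with $\Pi=P$ gives $d_\diamond(E,P)\le8\eta$. By Lemma 7(b), $\mathcal O(d^2/\epsilon)$ uses therefore learn $E$ itself when $\epsilon\ge C\eta(E)$.

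*Proof.* Let $\delta_*=d/\sqrt n$. We take $\eta_1\le\eta_0$ and $\delta_*$ small enough that Lemma 4(b) gives a frame with $\delta\le1/100$.

We first improve the frame. Let $k_0=\lceil\log_8(1/\delta_*)\rceil$. For $k=k_0,\dots,1$, apply Lemma 4(a) with $A_j=\Pi_j$, $t=10dk$ and $\lceil n4^{-k}\rceil$ fresh samples. The anti-Hermitian part of the estimate gives a Hermitian $G$ with

$$
\|G-H\|\le e_k:=C2^k\sqrt k\,\delta_* .
$$

Replace $\Pi$ by $\Pi^G$. Since $2^{k_0}\le2\delta_*^{-1/3}$, for small $\delta_*$ the lemma applies at every stage and $e_k\le1/400$.

By Lemma 7(a), each stage turns $\delta$ into at most $\delta/8+2e_k\le1/100$. The final frame satisfies

$$
\delta\le8^{-k_0}+2\sum_{k\ge1}8^{1-k}e_k\le C\delta_* .
$$

These stages take $\mathcal O(n)$ Choi samples and fail with probability at most $\sum_ke^{-10dk}$.

Now apply Lemma 5 with $\kappa=C(\eta+d^2/n)$, which is valid by Eq. (5), and output $P^*=\Pi^{\hat H}$. Lemma 7(a) bounds the error by $C(d\sqrt{\eta/n}+d^2/n)$. No input state depends on the data. ∎

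## 4 Minimum sample complexity

We now allow any protocol, with arbitrary quantum memory and arbitrary operations between uses. We compare the Fisher information that a protocol can collect with the amount that tomography requires.

After rounding its output to a fine net, a protocol has finitely many outcomes, with probabilities $q_\theta(x)$ that are smooth in the parameter $\theta$ of the POVM. Its *total Fisher information* is $J=\sum_x|\nabla q_\theta(x)|^2/q_\theta(x)$, summed over outcomes of positive probability.

### 4.1 Upper bound on Fisher information

The first lemma is the channel extension bound [19, 20], specialized to measurements.

**Lemma 9.** *Let $E(\theta)$ be a smooth family of POVMs whose non-constant elements are invertible. Every protocol with $N$ uses satisfies*

$$
J\le N\Big\|\sum_{\mu,j}(\partial_\mu E_j)E_j^{-1}(\partial_\mu E_j)\Big\|,
$$

*where $j$ runs over the non-constant elements.*

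*Proof.* Fix a point, at which the elements are $E_j$. Dilate one use by $V(\theta)=\sum_j|j\rangle|j\rangle\otimes K_j(\theta)$, where $K_j=\sqrt{E_j}$ for constant elements, and otherwise

$$
K_j(\theta)=\big(E_j^{-1/2}E_j(\theta)E_j^{-1/2}\big)^{1/2}E_j^{1/2}.
$$

At the chosen point, $\partial_\mu K_j=\frac12E_j^{-1/2}\partial_\mu E_j$, so $V^\dagger\partial_\mu V=\frac12\sum_j\partial_\mu E_j=0$.

Purify the protocol, and call its final state $\Psi$. Then $\partial_\mu\Psi$ is a sum of $N$ vectors, one for each use, and they are orthogonal because $V^\dagger\partial_\mu V=0$. Hence

$$
J\le4\sum_\mu|\partial_\mu\Psi|^2\le4N\Big\|\sum_\mu\partial_\mu V^\dagger\partial_\mu V\Big\|,
$$

which is the claim. ∎

### 4.2 Fisher information required for estimation

**Lemma 10.** *There is a constant $c_0>0$ with the following property. Let $\theta$ range over block-diagonal Hermitian matrices with $b$ blocks of size $h$ and $\|\theta\|\le r$, in Frobenius-orthonormal coordinates. Suppose that, for every $\theta$, an estimate satisfies $\|\hat\theta-\theta\|_1\le c_0bhr$ with probability at least $2/3$. Then $\sup_\theta J=\Omega(bh^3/r^2)$.*

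*Proof.* Draw the blocks independently with density $f^2$, where

$$
f(X)\propto e^{-\|X\|_F^2/4\sigma^2}\min\{1,(2-2\|X\|/r)_+\},\qquad\sigma=\frac r{40\sqrt h}.
$$

By the net, the cutoff equals one on at least half of the Gaussian mass. It is also $(2/r)$-Lipschitz. Each block therefore has prior information $4\int|\nabla f|^2\le C(h^2/\sigma^2+1/r^2)\le Ch^3/r^2$.

For any experiment with total Fisher information at most $bh^3/r^2$, the van Trees inequality [21] gives

$$
\mathbb E\|\hat\theta-\theta\|_F^2\ge\frac{(bh^2)^2}{bh^3/r^2+Cbh^3/r^2}=c_1bhr^2\tag{10}
$$

for an absolute constant $c_1>0$.

Now repeat the given experiment a constant number of times. Select an estimate within trace distance $2c_0bhr$ of more than half of the estimates, if there is one, and move it to a trace-norm nearest point of the parameter set. The resulting error has spectral norm at most $2r$. With enough repetitions, its trace norm is at most $6c_0bhr$ except with probability $c_0$.

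The mean squared error is then at most $16c_0bhr^2$, which violates Eq. (10) if $c_0<c_1/16$. So the information of the repeated experiment exceeds $bh^3/r^2$ somewhere. ∎

### 4.3 Lower bound on the sample complexity

**Theorem 11.** *The following bounds hold for all $d,L\ge2$ and success probability $2/3$.*

*(a) Let $0<\eta\le1$ and $\epsilon\le c\eta$. Any protocol that learns every POVM with $\eta(E)\le\eta$ to error $\epsilon$ needs $\Omega(\eta d^2L/\epsilon^2)$ uses in diamond distance, and $\Omega(\eta d(d+L)/\epsilon^2)$ uses in operational distance.*

*(b) Let $0\le\eta\le\eta_1$ and $\epsilon\le c$. Any protocol for the task of Theorem 8 needs $\Omega(d^2/\epsilon+\eta d^2/\epsilon^2)$ uses, even in operational distance.*

*(c) Let $\epsilon\le c$, and consider learning PVMs to operational distance $\epsilon$. Non-adaptive protocols with independent probe–reference pairs and any joint final measurement need $\Omega(d^2/\epsilon^2)$ uses. Protocols with single probes and no reference need $\Omega(d^3/\epsilon^2)$ uses, even with classical adaptivity.*

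*Proof.* For each family below, we replace the output by a nearest member of the family. This at most doubles the error. We use that a Frobenius-orthonormal basis $\{Y_\mu\}$ of the $h\times h$ Hermitian matrices has $\sum_\mu Y_\mu^2=hI$. For a basis of the diagonal matrices, the sum is $I$.

(a) Fix a PVM $P$, and group $2\ell\le L$ outcomes into pairs $(k,\pm)$. For Hermitian $\theta_1,\dots,\theta_\ell$ of norm at most $r=C\epsilon/\eta\le1/2$, let

$$
E(\theta)=(1-\eta)P+\eta F(\theta),\qquad F_{k,\pm}(\theta)=\frac{I\pm\theta_k}{2\ell},\tag{11}
$$

with all other elements of $F$ equal to zero. Then $\eta(E)\le\eta$ and $E_{k,\pm}\ge\eta I/(4\ell)$. Lemma 9 gives $J\le2\eta dN$. If the $\theta_k$ are restricted to be diagonal, it gives $J\le2\eta N$.

The maximally entangled input shows that

$$
\|E(\theta)-E(\theta')\|_\diamond\ge\frac\eta{\ell d}\sum_k\|\theta_k-\theta_k'\|_1 .\tag{12}
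$$

Take $\ell=\lfloor L/2\rfloor$. Lemma 10 with $(b,h)=(\ell,d)$ gives $\eta dN=\Omega(\ell d^3\eta^2/\epsilon^2)$, which is the diamond bound.

Equation (12) holds for $\|\cdot\|_{\rm op}$ in two cases. If the $\theta_k$ are diagonal, it follows by averaging over basis inputs, and $(b,h)=(\ell d,1)$ gives $N=\Omega(\eta dL/\epsilon^2)$. If $\ell=1$, the operational norm equals $\eta\|\theta_1-\theta_1'\|$, and $(b,h)=(1,d)$ gives $N=\Omega(\eta d^2/\epsilon^2)$.

(b) Let $h=\lfloor d/2\rfloor$. For a unitary $U$ on $\mathbb C^h$, consider the orthonormal vectors

$$
\tfrac1{\sqrt2}\big(|0\rangle|k\rangle\pm|1\rangle U|k\rangle\big),\qquad k=1,\dots,h.\tag{13}
$$

If $d$ is odd, complete them with one fixed vector of sign $+$. Reporting only the sign gives the PVM $P_\pm=(I\pm T_U)/2$, where $T_U$ has off-diagonal blocks $U^\dagger$ and $U$.

One controlled application of $U^\dagger$ implements this measurement, and an $\epsilon$-accurate estimate of $P$ determines $U$ to spectral error $\mathcal O(\epsilon)$. By [6, Theorem 1.2], learning a unitary in dimension $h\ge2$ to diamond error $\epsilon'<1/8$ takes $\Omega(h^2/\epsilon')$ queries, even with inverse and controlled queries. Hence $N=\Omega(d^2/\epsilon)$. For $h=1$, the same bound follows because changing the phase $U$ by $\Theta(\epsilon)$ changes the final state by $\mathcal O(N\epsilon)$.

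For $\eta>0$, take $E_\pm=(I\pm(1-2\eta)T_U)/2$ with $U=e^{i\theta}$ and $\|\theta\|\le r=C\epsilon\le1/2$. Then $P$ is aligned with $E$, $d_{\rm op}(E,P)=\eta$, and $E_\pm\ge\eta I$. We have

$$
\partial_\mu U=iUY_\mu',\qquad Y_\mu'=\int_0^1e^{-it\theta}Y_\mu e^{it\theta}\,dt,\qquad\sum_\mu(Y_\mu')^2\le hI .
$$

Lemma 9 gives $J\le Nh/(2\eta)$. The exponential series gives $\|e^{i\theta}-e^{i\theta'}\|\ge\frac13\|\theta-\theta'\|$, so an estimate of $P$ yields $\theta$ to spectral error $\mathcal O(\epsilon)$. Lemma 10 with $b=1$ requires $J=\Omega(h^3/\epsilon^2)$. Thus $N=\Omega(\eta d^2/\epsilon^2)$.

(c) Use the last family with $\eta=0$, which still requires $J=\Omega(h^3/\epsilon^2)$. For independent pairs, dilate each use by the controlled $U^\dagger$. Quantum Fisher information is additive on product states, so $J\le4Nh$.

Without a reference, we may assume the probes are pure, since a mixed probe is a random pure one. Write a probe as $|0\rangle x+|1\rangle y$, plus the extra component if $d$ is odd, and put $z=U^\dagger y$. The outcome probabilities satisfy $p_\pm\ge\frac12|x\pm z|^2$. The map $Y_\mu\mapsto Y_\mu'$ contracts the Frobenius norm, so

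$$
|\nabla p_+|\le\tfrac12\|xz^\dagger-zx^\dagger\|_F\le\tfrac12|x+z|\,|x-z|\le\sqrt{p_+p_-}.
$$

Each use thus has total Fisher information at most one, and the chain rule gives $J\le N$. Both claims follow. ∎

## 5 Application to error mitigation

Classical readout noise is described by a column-stochastic confusion matrix $\Lambda$ [1, 2]. Standard calibration assumes that the measured basis is known, and estimates $\Lambda$ by preparing each basis vector. Any misalignment then survives mitigation. Below the noise level, this assumption can be dropped at the price of a constant factor in the number of uses.

**Theorem 12.** *Let $\eta\le\eta_1$ and $\epsilon\le c$. Consider the $d$-outcome POVMs $E_j=\sum_k\Lambda_{jk}P_k$, where $P$ is an unknown rank-one PVM and $\Lambda$ is an unknown confusion matrix with all $\Lambda_{kk}\ge1-\eta$. Learning $E$ to error $\epsilon$ with probability $2/3$, in either distance, takes*

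$$
\Theta\left(\frac{d^2}\epsilon+\frac{\eta d^2}{\epsilon^2}\right)
$$

*uses. For $\epsilon\le c\eta$, the lower bound holds even if $P$ is known.*

*Proof.* The PVM $P$ is aligned with $E$, and $d_{\rm op}(E,P)\le\eta$. Theorem 8 gives a PVM $P^*$ with $d_\diamond(P,P^*)\le\epsilon$, which is necessarily of rank one.

On input $P_k^*$, the outcome distribution $q_k$ is within total variation distance $\epsilon$ of column $k$ of $\Lambda$. In particular, $q_k(k)\ge1-\eta-\epsilon$, so the indicator of every event has variance at most $\eta+\epsilon$. Prepare each $P_k^*$ a total of $Cd(\eta+\epsilon)/\epsilon^2$ times. By Bernstein's inequality and a union bound over $d2^d$ events, all empirical distributions are $\epsilon$-accurate with probability at least $0.99$.

Use these distributions as the columns of $\hat\Lambda$. Then $d_\diamond(\hat\Lambda P^*,\Lambda P)\le3\epsilon$, and rescaling $\epsilon$ gives the upper bound.

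The reduction in Theorem 11(b) applies unchanged to the full basis measurement (13), and gives $\Omega(d^2/\epsilon)$. This term suffices when $\epsilon>c\eta$. For $\epsilon\le c\eta$, use the diagonal family (11) with $P$ the computational basis, which gives $\Omega(\eta d^2/\epsilon^2)$. ∎

The estimate satisfies $\|\hat\Lambda-I\|_{1\to1}\le2(\eta+2\epsilon)\le1/2$, so $\|\hat\Lambda^{-1}\|_{1\to1}\le2$. One can therefore rotate the desired basis onto $P^*$, use the detector, and apply $\hat\Lambda^{-1}$ to the outcome probabilities. This recovers the ideal probabilities of every input state to $\ell_1$ error $\mathcal O(\epsilon)$, with no residual misalignment term.

## 6 Synopsis

With ideal entangled probes and references, the cost of learning a detector below its noise level is proportional to that level. The optimal number of uses is $\Theta(\eta d^2L/\epsilon^2)$ in diamond distance for $\epsilon\le c\eta$, and $\Theta(\eta d(d+L)/\epsilon^2)$ in operational distance for $\epsilon\le c\eta/\sqrt{\min(d,L)}$. For small $\eta$ and $\epsilon$, the coherent part costs $\Theta(d^2/\epsilon+\eta d^2/\epsilon^2)$, whatever the number of outcomes.

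Some questions remain open. In operational distance, our bounds differ by a factor of up to $\sqrt{\min(d,L)}$ when $\eta/\sqrt{\min(d,L)}\ll\epsilon\le c\eta$. For large $L$, we have not resolved the cost of full tomography in the window $c\eta<\epsilon<C\eta$. Finally, we count only uses of the detector. The protocol needs far more quantum control than that of [1], and we have not analyzed its gate count or its tolerance to imperfect references.

## Appendix A: Proof of Lemma 3

We use a Gaussian form of Hayashi's measurement [22], debiased as in [13, 23].

Let $p_j=\operatorname{tr}\tau_j$, and suppose label $j$ occurs $n_j$ times. Lemma 1 turns these samples into $n_j$ copies of a purification $v_j$, an $m\times m$ matrix with $\|v_j\|_F=1$ and $p_jv_jv_j^\dagger=\tau_j$. If $n_j=0$, let $v_j$ be any such matrix.

Let $\gamma$ be the standard complex Gaussian measure on $m\times m$ matrices. On the symmetric subspace, measure the POVM $|z\rangle\langle z|^{\otimes n_j}\gamma(dz)/n_j!$. For $n_j=0$, this means sampling from $\gamma$. From the outcome $z_j$, set

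$$
\hat\tau_j=(z_jz_j^\dagger-mI)/n .
$$

**Spectral and operational norms.** For Hermitian $O_j$ with $\|O_j\|\le1/2$, Gaussian integration and the multinomial average over the $n_j$ give

$$
\mathbb E\exp\Big(\sum_j\operatorname{tr}O_jz_jz_j^\dagger\Big)=\Big(1+\sum_j\operatorname{tr}\tau_j\big((I-O_j)^{-1}-I\big)\Big)^n\prod_j\det(I-O_j)^{-m}.
$$

For $|x|\le1/2$ we have $-\ln(1-x)\le x+x^2$ and $(1-x)^{-1}\le1+x+2x^2$. Now let $\|O_j\|\le1$, and define

$$
\Xi=n\sum_j\operatorname{tr}O_j(\hat\tau_j-\tau_j),\qquad\nu=m\sum_j\|O_j\|_F^2+2n\sum_j\operatorname{tr}\tau_jO_j^2 .
$$

Then $\ln\mathbb Ee^{\lambda\Xi}\le\nu\lambda^2$ for $|\lambda|\le1/2$. Hence $\Pr(|\Xi|\ge2\sqrt{\nu t'}+2t')\le2e^{-t'}$ for all $t'>0$.

For (a), take $O_j=uu^\dagger$ for the chosen label and zero for the others. Then $\nu\le m+2n\kappa/d$. Take $t'=Ct$ and a union bound over the net.

For the operational norm in (b), take $O_j=a_juu^\dagger$, so that $\nu\le mL+2n\kappa/d$. Take $t'=C(d+L)$ and a union bound over the net and all signs. The result follows from $dL\le(d+L)\min(d,L)$.

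**Diamond norm.** Given the $n_j$ and $v_j$, the outcomes are independent and have the form $z_j=\xi_jv_j+z_j^\perp$. Here $z_j^\perp$ is standard Gaussian on the orthogonal complement of $v_j$, and $|\xi_j|^2$ has the Gamma distribution of shape $n_j+1$.

Unconditionally, $|\xi_j|^2$ has mean $np_j+1$ and variance at most $2np_j+1$. It follows that $\mathbb E(|\xi_j|-\sqrt{np_j})^2\le6$.

Let $y_j=\sqrt{np_j}\,(\xi_j/|\xi_j|)\,v_j$, so that $y_jy_j^\dagger=n\tau_j$. Adding and subtracting an independent Gaussian multiple of $v_j$ gives

$$
w_j:=z_j-y_j=G_j+\omega_jv_j,
$$

where the $G_j$ are independent standard Gaussian matrices and $\mathbb E|\omega_j|^2\le7$.

The norm bound for an $m\times mL$ Gaussian matrix [18] gives $\mathbb E\|\sum_jG_jG_j^\dagger\|\le CmL$. Since $\|v_j\|\le1$, Markov's inequality yields $\|\sum_jw_jw_j^\dagger\|\le CdL$ with probability at least $0.99$. Finally,

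$$
n(\hat\tau_j-\tau_j)=y_jw_j^\dagger+w_jy_j^\dagger+w_jw_j^\dagger-mI .
$$

By Eq. (1) and $\|\sum_jy_jy_j^\dagger\|\le n\kappa/d$, this tuple has diamond norm at most $C(\sqrt{n\kappa L}+dL)$. Multiplying by $d/n$ completes the proof. ∎

## Appendix B: Proof of Lemma 4

(a) After outcome $j$, apply to the reference the operation with the single Kraus operator

$$
\frac1{\sqrt2}\begin{pmatrix}I\\A_j\end{pmatrix}.
$$

Treat failure as a blank, and discard the label. The resulting unnormalized state is

$$
\tau=\frac1{2d}\begin{pmatrix}I&\sum_jE_jA_j^\dagger\\\sum_jA_jE_j&\sum_jA_jE_jA_j^\dagger\end{pmatrix}.
$$

The ranges of the $A_j$ are orthogonal, so $\sum_jA_jE_jA_j^\dagger\le I$. Since $\tau\ge0$, this implies $\tau\le I/d$. Apply Lemma 3(a) with $\kappa=1$ and read off the lower left block.

(b) We have $\|E_j-P_j\|\le\eta$ for all $j$. First list the labels that occur in $10d^2$ samples. At most $d$ labels have $P_j\ne0$, and each has probability at least $1/(2d)$. All of them are listed, except with probability $de^{-5d}$.

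Apply Lemma 3(a) to $n$ fresh samples, with $\kappa=1$ and $t=10d$. Except with probability $10d^2e^{-10d}$, this estimates every listed $E_j$ to spectral error $\eta_0$. Let $T_j$ project onto the eigenvectors of the estimate with eigenvalue above $1/2$, and set $T_j=0$ for unlisted labels. Then $\|T_j-P_j\|\le4\eta_0$, so $T_j$ and $P_j$ have the same rank.

The $T_j$ need not be mutually orthogonal. Choose any PVM $\Pi^0$ with the same ranks, and partial isometries $A_j$ with $A_j^\dagger A_j=T_j$ and $A_jA_j^\dagger=\Pi_j^0$. Set

$$
\Gamma=\sum_jA_jE_j,\qquad\Gamma_0=\sum_jA_jP_j .
$$

Then $\Gamma_0P_j=\Pi_j^0\Gamma_0$. The matrix $\Gamma_0^\dagger\Gamma_0=\sum_jP_jT_jP_j$ commutes with every $P_j$ and is within $4\eta_0$ of $I$. The unitary polar factor $U_0$ of $\Gamma_0$ therefore satisfies $P_j=U_0^\dagger\Pi_j^0U_0$ exactly.

By Eq. (2),

$$
\|\Gamma-\Gamma_0\|^2=\Big\|\sum_j(E_j-P_j)T_j(E_j-P_j)\Big\|\le\Big\|\sum_j(E_j-P_j)^2\Big\|\le4\eta^2 .
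$$

Part (a), with fresh samples and $t=10d$, thus gives $\hat\Gamma$ with $\|\hat\Gamma-\Gamma_0\|\le2\eta+Cd/\sqrt n$.

By the binomial series, the map $X\mapsto X(X^\dagger X)^{-1/2}$ is Lipschitz in spectral norm, with an absolute constant, on the set $\|X^\dagger X-I\|\le1/2$. For small $\eta_0$ and large $n/d^2$, this set contains $\Gamma_0$ and $\hat\Gamma$. The polar factor $\hat U$ of $\hat\Gamma$ therefore satisfies $\|\hat U-U_0\|\le C(\eta+d/\sqrt n)$.

Output $\Pi_j=\hat U^\dagger\Pi_j^0\hat U$, for which $\|\Pi-P\|_{\rm op}\le2\|\hat U-U_0\|$. If the ranks do not sum to $d$, or $\hat\Gamma$ is singular, output any PVM. ∎

## Appendix C: Proof of Lemma 7

For tuples $X$ and $Y$, let $\mathcal B(X,Y)=\frac1{2i}\sum_j[X_j,Y_j]$, so that $H=\mathcal B(\Pi,E)$. This form is bilinear and antisymmetric. By Eq. (2), $\|\mathcal B(X,Y)\|\le\|X\|_{\rm op}\|Y\|_{\rm op}$.

(a) Apply Lemma 2 to the POVM $P$ in the frame $\Pi$. Its coherent part $H'=\mathcal B(\Pi,P-\Pi)$ has norm at most $\delta$. The sum of its stochastic parts has norm at most $2\delta^2$. Equations (1), (3) and (4) give $\|\Pi^{H'}-P\|_\diamond\le6\delta^2$.

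Since $\mathcal B(P,E)=0$, we have $H-H'=\mathcal B(\Pi-P,E-P)$, whose norm is at most $2\eta\delta$. The claim follows from Eq. (3).

(b) Let $\Pi$ be a frame with $e=\|E-\Pi\|_{\rm op}$, so that $\|H\|\le e$. Put $\Pi'=\Pi^H$. Direct expansion gives $\mathcal B(i[\Pi,H],\Pi)=-H$. Hence

$$
\mathcal B(\Pi',E)=\mathcal B(\Pi'-\Pi-i[\Pi,H],\Pi)+\mathcal B(\Pi'-\Pi,E-\Pi),
$$

and by Eq. (3) its norm is at most $4e\|H\|$.

Iterate, starting from a PVM with $e=2\eta(E)$. While $e\le1/8$, each step at least halves $\|H\|$ and moves the frame by at most $2\|H\|$. Thus $e\le10\eta(E)\le1/8$ throughout, and the frames converge to an aligned PVM within operational distance $5\eta(E)$ of $E$.

Finally, suppose $P$ and $\Pi$ are both aligned with $E$ and within distance $1/30$ of it. Then $H=0$ and $\delta\le4/30$. Part (a) with $G=0$ gives $\delta\le\frac{28}{30}\delta$, so $\Pi=P$. ∎
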